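# A Short Proof of Oracle Efficiency for Online Linear Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Ito, Hatano, Sumita, Takemura, Fukunaga, Kakimura and Kawarabayashi on *non-stochastic bandit linear optimization*: expected regret $O(\sqrt{d^3T\log T})$ can be achieved in polynomial time with $O(\mathrm{poly}(d,\log T)\,T)$ calls to a linear optimization oracle. The original proof relies on the geometry and sampling of logconcave distributions, and on the reductions among optimization, separation and decomposition. Ours uses none of these. The player forecasts the loss vector, explores according to the forecast, and passes the forecast error to an unconstrained learner given by a closed formula. The only result quoted without proof is the volume decrease in one step of the ellipsoid method. One of our lemmas also yields their theorem for the *stochastic setting*.

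## 1 Introduction

In *bandit linear optimization*, a player repeatedly selects an action $a_t$ from a set $\mathcal A\subseteq\mathbb R^d$ and learns only the loss $\ell_t^\top a_t$, where the loss vector $\ell_t$ is hidden. After $T$ rounds, the player is compared with a fixed action $a^*$ through the *regret* $R_T(a^*)=\sum_{t=1}^T\ell_t^\top(a_t-a^*)$. When actions are paths, trees or matchings, $\mathcal A$ is too large to list, but linear functions can be minimized over it quickly. One therefore accesses $\mathcal A$ through a *linear optimization oracle*, and calls the number of queries the *oracle complexity*.

Ito et al. [12, Theorem 1] proved that $\mathrm{poly}(d,\log T)$ queries per round suffice for expected regret $O(\sqrt{d^3T\log T})$. They run continuous multiplicative weights on an outer approximation of $\mathrm{Conv}(\mathcal A)$, which is refined by cutting planes. The implementation needs a logconcave sampler, estimates of means and covariances, and separation and decomposition routines for $\mathrm{Conv}(\mathcal A)$. The analysis needs tail bounds and a Grünbaum-type inequality for logconcave distributions, and it must track the errors and failure probabilities of the estimates.

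The purpose of this paper is to prove the same theorem by elementary means.

### 1.1 Our Contribution

Below, $L$ and $R$ bound the Euclidean norms of loss vectors and actions, and $T\ge2$.

**Theorem 1.** *In the non-stochastic setting, Algorithm 1 has the following properties:*

- *Every $a^*\in\mathcal A$ satisfies $\mathbf E[R_T(a^*)]\le15LR\sqrt{d^3T(5+\log(1+T))}$.*
- *The oracle complexity is $O(d^4T\log^3T)$ on every run.*
- *The running time outside the oracle is $\mathrm{poly}(d,T)$.*

This contains Theorem 1 of [12]. It also removes a geometric parameter, $\psi=\frac1d\log\bigl((2R)^d/\mathrm{Vol}(\mathrm{Conv}(\mathcal A))\bigr)$, that appears in their explicit bound [12, Theorem 5]. Table 1 compares the two proofs.

Table 1: Two Proofs for the Non-stochastic Setting ($L=R=1$)

| | Regret (leading term) | Oracle Complexity | Results Quoted |
|---|---|---|---|
| Ito et al. [12] | $\sqrt{d^3T(\psi+\log T)}$ | $\mathrm{poly}(d,\log T)\,T$ | logconcave sampling, covariance estimation, logconcave inequalities, separation and decomposition from optimization |
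| **This paper** | $\sqrt{d^3T\log T}$ | $d^4T\log^3T$ | one step of the ellipsoid method |

Our proof is organized around one identity. Suppose that the player holds a *forecast* $\theta$ of the loss vector $\ell$ and plays a random action with mean $m(\theta)$. For any $x\in\mathbb R^d$,

$$
\ell^\top(m(\theta)-a^*)=\theta^\top(m(\theta)-a^*)+(\ell-\theta)^\top(x-a^*)+(\ell-\theta)^\top(m(\theta)-x).\tag{1}
$$

The first term is the regret under the forecast, and it is negative when $a^*$ is forecast to be bad. The second is the regret of an auxiliary learner who plays $x$ against the forecast errors. This learner sees only estimates of those errors, and pays for their variance in the direction $a^*$. We explore so that this variance is large only when $a^*$ is forecast to be bad, and the first term then cancels it. The third term can be made small for all $\ell$ at once by randomizing the forecast. This works for any $x$, so the auxiliary learner need not stay in $\mathrm{Conv}(\mathcal A)$.

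The exploration lemma alone, with standard concentration, also gives Theorem 2 of [12].

**Theorem 2.** *Let $\delta\in(0,1)$ and $\beta=\log(5d\log_2(2T)/\delta)$. In the stochastic setting, Algorithm 2 has the following properties:*

- *With probability at least $1-\delta$, every $a^*\in\mathcal A$ satisfies $R_T(a^*)=O(LR\sqrt{d^3T\beta})$.*
- *The oracle complexity is $O(d^2\log^3(dT))$ on every run.*
- *The running time outside the oracle is $\mathrm{poly}(d,T)$.*

Theorem 1 is proved in Sections 4 and 5 and Appendix A. Appendices B and C concern only Theorem 2.

## 2 Related Work

Continuous multiplicative weights also underlie the algorithms of Hazan and Karnin [11] and of Ito, Hirahara, Soma and Yoshida [13], as well as the extension of [12] to linear MDPs by Liu, Wei and Zhou [15]. All of these work with logconcave distributions. The method of Abernethy, Hazan and Rakhlin [2] has a short analysis, but it must be given a self-concordant barrier.

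Wei [20] recently avoided logconcave sampling by following a perturbed leader with adaptive perturbations. The resulting regret is $d^{5/4}\sqrt T$ up to logarithms, which is better in $d$ than Theorem 1. Its losses are estimated by matrix geometric resampling. The usual bias bound for that estimator asks for a number of oracle calls per round inversely proportional to the exploration rate, hence polynomial in $T$, whereas Theorem 1 allows only $\mathrm{poly}(d,\log T)$.

Each of our ingredients has a known source, although we prove the versions we need.

- **Exploration.** Lemma 1 and the distribution (5) are variants of the reweighted spanner and the SpannerIGW rule of Zhu, Foster, Langford and Mineiro [22], who treat contextual bandits under realizability. They build on inverse gap weighting [1] and the exchange argument of Awerbuch and Kleinberg [4]. The greedy initialization follows Betke and Henk [5].
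- **Randomized forecasts.** The object in Lemma 2 is known as an accuracy certificate [16], or a solution of an expected variational inequality [21]; see also [17]. Farina and Perdomo [7] combine it with an online learner and a best response to minimize regret under full information, and our scheme is a bandit counterpart of theirs. Garber [9] used the ellipsoid method to pair infeasible iterates with feasible mixtures.
- **The auxiliary learner.** Lemma 4 is the potential argument of the second-order perceptron [6], a relative of the online Newton step [10]. Estimating the error of a forecast in place of the loss appears in [18].

Cancelling a comparator's variance by a negative regret term is familiar from high-probability bounds [14, 23]. Foster et al. [8] showed, without regard to computation, that the trade-off behind inverse gap weighting also governs adversarial problems. Our contribution is the combination of these ideas through (1), which to our knowledge is new.

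## 3 Problem Setting

The player knows $d$ and $T$. The action set $\mathcal A\subseteq\mathbb R^d$ is compact, and the oracle maps $\theta\in\mathbb R^d$ to a point $\mathcal O(\theta)\in\arg\min_{a\in\mathcal A}\theta^\top a$. In the *non-stochastic setting*, $\ell_t$ may depend on all earlier rounds, but not on the player's random draws in round $t$. In the *stochastic setting*, the $\ell_t$ are i.i.d.

*Assumption* 1. For known $L,R>0$, we have (a) $\|\ell_t\|_2\le L$ for all $t$, and (b) $\|a\|_2\le R$ for all $a\in\mathcal A$. Moreover, (c) $\mathcal A$ spans $\mathbb R^d$.

Condition (c) follows from the positive-volume assumption of [12]. After rescaling we take $L=R=1$, so that actions and loss vectors lie in the closed Euclidean unit ball $\mathcal B$. Running time counts arithmetic operations on real numbers, square roots, and draws from explicit finite distributions. We write $[d]=\{1,\dots,d\}$ and $\|x\|_H=\sqrt{x^\top Hx}$.

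## 4 Preliminaries

### 4.1 Weighted Barycentric Spanners

The *dual basis* of a basis $b_1,\dots,b_d$ consists of the vectors $v_1,\dots,v_d$ with $\sum_iv_ib_i^\top=I$. Thus $v_i^\top a$ is the coefficient of $b_i$ in $a$.

**Lemma 1.** *Let $w$ be a given affine function with $1\le w\le W$ on $\mathcal A$. With $O(d^2\log^2(2dW))$ oracle calls and $\mathrm{poly}(d,\log W)$ time, we can find a basis $b_1,\dots,b_d\in\mathcal A$ whose dual basis satisfies*

$$
w(b_i)\,(v_i^\top a)^2\le9\,w(a)\qquad\text{for all }a\in\mathcal A,\ i\in[d].\tag{2}
$$

*Proof.* For $k=1,\dots,d$, take $u_k\ne0$ orthogonal to $b_1,\dots,b_{k-1}$, and use two oracle calls to find $b_k\in\arg\max_{a\in\mathcal A}|u_k^\top a|$. The matrix $(u_k^\top b_j)_{k,j}$ is triangular, and its diagonal is nonzero because $\mathcal A$ spans $\mathbb R^d$. For any $a_1,\dots,a_d\in\mathcal A$, we have $|\det(u_k^\top a_j)_{k,j}|\le d!\prod_k|u_k^\top b_k|$, and hence $|\det(a_1,\dots,a_d)|\le d!\,|\det(b_1,\dots,b_d)|$. Starting from this basis, the quantity

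$$
D=|\det(b_1,\dots,b_d)|\Big/\prod_i\sqrt{w(b_i)}
$$

can therefore be doubled at most $\log_2(d!\,W^{d/2})$ times.

For each $i\in[d]$, each sign, and each $s\in\{1,2,4,\dots\}$ with $s\le\sqrt W$, test whether

$$
\pm\sqrt{w(b_i)}\;v_i^\top a\le s+w(a)/s\qquad\text{for all }a\in\mathcal A.\tag{3}
$$

Both sides are affine in $a$, so one oracle call confirms (3) or finds a violating action $a$. A violator satisfies $\sqrt{w(b_i)}\,|v_i^\top a|>2\sqrt{w(a)}$. Replacing $b_i$ by $a$ multiplies $D$ by $|v_i^\top a|\sqrt{w(b_i)/w(a)}>2$. We make this replacement, recompute the dual basis, and restart the tests.

After $O(d\log(2dW))$ passes of $O(d\log(2W))$ calls each, all tests succeed. Given $a$, choose $s$ with $\sqrt{w(a)}/2<s\le\sqrt{w(a)}$. The right side of (3) is then at most $3\sqrt{w(a)}$, which gives (2). ∎

### 4.2 Randomized Forecasts

We use the following textbook fact [19, Theorem 13.1]. If an ellipsoid in $\mathbb R^d$ is halved by a hyperplane through its center, then either half lies in an ellipsoid, computable in $\mathrm{poly}(d)$ time, whose volume is at most $e^{-1/(2d+2)}$ times the original volume.

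**Lemma 2.** *Let $F:\mathcal B\to\mathbb R^d$ be any map with $\|F(\theta)\|_2\le M$, and let $0<\varepsilon\le M$. With $O(d^2\log(2M/\varepsilon))$ evaluations of $F$ and $\mathrm{poly}(d,M/\varepsilon)$ time, we can find a distribution $q$ on the evaluated points such that*

$$
\mathbf E_{\theta\sim q}\bigl[(\ell-\theta)^\top F(\theta)\bigr]\le\varepsilon\qquad\text{for all }\ell\in\mathcal B.
$$

*Proof.* Put $f_\theta(y)=(y-\theta)^\top F(\theta)$ and $r=\varepsilon/(4M)$. Run the ellipsoid method starting from $\mathcal B$. If the current center $\theta$ is outside $\mathcal B$, keep the halfspace $\{y:\theta^\top(y-\theta)\le0\}$, which contains $\mathcal B$. Otherwise, add $\theta$ to a list $S$ and keep $\{y:f_\theta(y)\ge0\}$. (If $F(\theta)=0$, return the point mass at $\theta$.) After $O(d^2\log(1/r))$ steps the volume is below $r^d\,\mathrm{Vol}(\mathcal B)$. At that point,

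$$
\min_{\theta\in S}f_\theta(y)\le\varepsilon/2\qquad\text{for all }y\in\mathcal B.\tag{4}
$$

Indeed, the ball $(1-r)y+r\mathcal B$ lies in $\mathcal B$ and within distance $2r$ of $y$. If $y$ violated (4), every $f_\theta$ with $\theta\in S$ would be positive on this ball. The ball would then survive all cuts, contradicting the volume bound.

It remains to exchange the quantifiers in (4), which gradient ascent [24] does without further evaluations. Let $n=\lceil4M^2/\varepsilon^2\rceil$, $\gamma=1/(M\sqrt n)$ and $y_1=0$. For $k=1,\dots,n$, choose $\theta_k\in S$ with $f_{\theta_k}(y_k)\le\varepsilon/2$, and let $y_{k+1}$ be the projection of $y_k+\gamma F(\theta_k)$ onto $\mathcal B$. For every $\ell\in\mathcal B$,

$$
\|y_{k+1}-\ell\|_2^2\le\|y_k-\ell\|_2^2-2\gamma\bigl(f_{\theta_k}(\ell)-f_{\theta_k}(y_k)\bigr)+\gamma^2M^2.
$$

Summing gives $\frac1n\sum_kf_{\theta_k}(\ell)\le\varepsilon/2+M/\sqrt n\le\varepsilon$. Take $q$ to be the empirical distribution of $\theta_1,\dots,\theta_n$. ∎

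## 5 Algorithm for Non-stochastic Bandit Linear Optimization

### 5.1 Algorithm

Set

$$
\Lambda=5+\log(1+T),\qquad\varepsilon=\sqrt{6d^3\Lambda/T},\qquad\eta=\varepsilon/(18d^2).
$$

Our regret bound will be $6\varepsilon T$. If $\varepsilon>1$, the algorithm just repeats one action, since regret never exceeds $2T$. We assume from now on that $\varepsilon\le1$.

We first describe the response to a forecast $\theta\in\mathcal B$. Let $b_0=\mathcal O(\theta)$ and

$$
w_\theta(a)=1+\theta^\top(a-b_0)/\varepsilon,
$$

so that $1\le w_\theta\le3/\varepsilon$ on $\mathcal A$. Apply Lemma 1 to $w_\theta$ to obtain $b_i$ and $v_i$ for $i\in[d]$, and define

$$
p_i=\frac1{d\,w_\theta(b_i)}\quad(i\in[d]),\qquad p_0=1-\sum_{i=1}^dp_i\ge0,\qquad m(\theta)=\sum_{i=0}^dp_ib_i.\tag{5}
$$

The player draws $i\sim p$, plays $b_i$, observes $\ell^\top b_i$, and estimates the forecast error $\ell-\theta$ by

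$$
g=\frac{\ell^\top b_i-\theta^\top b_i}{p_i}\,v_i\quad\text{if }i\in[d],\qquad g=0\quad\text{if }i=0.\tag{6}
$$

**Lemma 3.** *For fixed $\theta,\ell\in\mathcal B$ and every $a\in\mathcal A$, the following hold:*

**(a)** $\theta^\top(m(\theta)-a)\le2\varepsilon-\varepsilon w_\theta(a)$.

**(b)** $\mathbf E[g]=\ell-\theta$.

**(c)** $\frac\eta2\,\mathbf E[(g^\top a)^2]\le\varepsilon w_\theta(a)$.

**(d)** $\eta\,|g^\top a|\le1/d$.

*Proof.* (a) We have $\theta^\top(m(\theta)-b_0)=\varepsilon\sum_{i=1}^dp_i(w_\theta(b_i)-1)\le\varepsilon$ and $\theta^\top(b_0-a)=\varepsilon-\varepsilon w_\theta(a)$.

(b) We have $\mathbf E[g]=\sum_{i=1}^dv_ib_i^\top(\ell-\theta)=\ell-\theta$.

(c) Since $|(\ell-\theta)^\top b_i|\le2$, (2) gives $\mathbf E[(g^\top a)^2]\le4d\sum_{i=1}^dw_\theta(b_i)(v_i^\top a)^2\le36d^2w_\theta(a)$.

(d) For $i\in[d]$, (2) gives $|g^\top a|\le2d\,w_\theta(b_i)|v_i^\top a|\le6d\sqrt{w_\theta(b_i)w_\theta(a)}\le18d/\varepsilon$. ∎

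Parts (a) and (c) provide the cancellation described after (1). Algorithm 1 adds the auxiliary learner and the choice of forecast.

---

**Algorithm 1** Forecasting algorithm for non-stochastic bandit linear optimization

1. Apply Lemma 1 with $w\equiv1$ to get a basis $c_1,\dots,c_d\in\mathcal A$. Set $H_1=(\sum_jc_jc_j^\top)^{-1}$ and $z_1=0$.
2. **For** $t=1,\dots,T$, do Steps 3–6.
3. Set $x_t=-H_t^{-1}z_t$.
4. Apply Lemma 2 to $F(\theta)=m(\theta)-x_t$, with $M=T$ and accuracy $\varepsilon$, to get $q_t$.
5. Draw $\theta_t\sim q_t$. For this forecast, draw and play $a_t$ according to (5), and form $g_t$ by (6).
6. Set $z_{t+1}=z_t+\eta g_t$ and $H_{t+1}=H_t+\eta^2g_tg_t^\top$.

---

The number $\|a\|_{H_1}^2$ is the sum of the squared coefficients of $a$ in the basis $(c_j)$. Hence (2) and Lemma 3(d) give

$$
\|a\|_{H_1}^2\le9d\quad(a\in\mathcal A),\qquad\|\eta g_t\|_{H_1^{-1}}^2=\sum_{j=1}^d(\eta g_t^\top c_j)^2\le\frac1d.\tag{7}
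$$

Since $H_t^{-1}\preceq H_1^{-1}\preceq dI$, it follows that $\|x_t\|_2\le\sqrt d\,\|z_t\|_{H_1^{-1}}\le t-1$. Thus $M=T$ is a valid bound in Step 4.

**Theorem 3.** *For every $a^*\in\mathcal A$, Algorithm 1 satisfies $\mathbf E[R_T(a^*)]\le6\varepsilon T\le15\sqrt{d^3T\Lambda}$.*

We prove this in Appendix A.

### 5.2 Oracle Complexity Analysis

Only Steps 1 and 4 use the oracle, because Step 5 reuses a basis computed in Step 4. We have $1/\varepsilon\le\sqrt T$, and $\varepsilon\le1$ implies $d\le T$. By Lemma 1, Step 1 and each evaluation of $m(\theta)$ take $O(d^2\log^2T)$ calls. By Lemma 2, a round needs $O(d^2\log T)$ evaluations. The total is $O(d^4T\log^3T)$ calls. The same lemmas bound the remaining time by $\mathrm{poly}(d,T)$. Together with Theorem 3, this proves Theorem 1.

## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

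[2] J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.

[3] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

[4] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

[5] U. Betke and M. Henk. Approximating the volume of convex bodies. *Discrete & Computational Geometry*, 1993.

[6] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.

[7] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

[8] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

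[9] D. Garber. Efficient online linear optimization with approximation algorithms. *NeurIPS*, 2017.

[10] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[11] E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

[12] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*, 2019.

[13] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*, 2020.

[14] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.

[15] H. Liu, C.-Y. Wei, and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.

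[16] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

[17] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 2008.

[18] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[19] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[20] C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

[21] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

[22] Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.

[23] J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

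[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Regret Analysis of Algorithm 1

We first bound the regret of the auxiliary learner.

**Lemma 4.** *On every run, each $a\in\mathcal A$ satisfies*

$$
\sum_{t=1}^Tg_t^\top(x_t-a)\le\frac\eta2\sum_{t=1}^T(g_t^\top a)^2+\frac{d\Lambda}\eta.
$$

*Proof.* Put $P_t=\|z_t\|_{H_t^{-1}}^2$ and $\kappa_t=\|\eta g_t\|_{H_t^{-1}}^2$. Since $H_{t+1}\succeq H_t$,

$$
P_{t+1}\le\|z_t+\eta g_t\|_{H_t^{-1}}^2=P_t-2\eta g_t^\top x_t+\kappa_t.
$$

Sum over $t$, and use $P_1=0$ and $-2z_{T+1}^\top a\le P_{T+1}+\|a\|_{H_{T+1}}^2$. With (7), this gives

$$
2\eta\sum_tg_t^\top(x_t-a)\le\|a\|_{H_{T+1}}^2+\sum_t\kappa_t\le9d+\eta^2\sum_t(g_t^\top a)^2+\sum_t\kappa_t.
$$

By (7) again, $\kappa_t\le1$ and $\eta^2g_tg_t^\top\preceq H_1$, so $H_{T+1}\preceq(1+T)H_1$. Since $\det H_{t+1}=(1+\kappa_t)\det H_t$,

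$$
\sum_t\kappa_t\le2\sum_t\log(1+\kappa_t)=2\log\frac{\det H_{T+1}}{\det H_1}\le2d\log(1+T).
$$

Dividing by $2\eta$ completes the proof. ∎

*Proof of Theorem 3.* Let $\mathbf E_t$ denote expectation given the earlier rounds and $\ell_t$. This conditioning fixes $x_t$ and $q_t$, and $\theta_t$ has law $q_t$. Given $\theta_t$ as well, $a_t$ has mean $m(\theta_t)$. We treat the three terms of (1) by Lemma 3(a), Lemma 3(b) and Lemma 2, respectively, and then apply Lemma 3(c):

$$
\begin{aligned}
\mathbf E_t[\ell_t^\top(a_t-a^*)]&\le\mathbf E_t\bigl[2\varepsilon-\varepsilon w_{\theta_t}(a^*)\bigr]+\mathbf E_t\bigl[g_t^\top(x_t-a^*)\bigr]+\varepsilon\\
&\le3\varepsilon+\mathbf E_t\Bigl[g_t^\top(x_t-a^*)-\frac\eta2(g_t^\top a^*)^2\Bigr].
\end{aligned}
$$

Taking expectations, summing over $t$ and applying Lemma 4, we obtain

$$
\mathbf E[R_T(a^*)]\le3\varepsilon T+\frac{18d^3\Lambda}\varepsilon=6\varepsilon T=6\sqrt{6d^3T\Lambda}\le15\sqrt{d^3T\Lambda}.\qquad∎
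$$

## B Algorithm for Stochastic Bandit Linear Optimization

When the $\ell_t$ are i.i.d., an empirical estimate of $\ell^*=\mathbf E[\ell_t]$ can serve as the forecast. Neither the auxiliary learner nor the ellipsoid method is needed.

### B.1 Algorithm

With $\beta\ge1$ as in Theorem 2, put $\varepsilon_k=2^{2-k}$ and $N_k=\lceil2\beta(36d/\varepsilon_k)^2\rceil$. Phase $k$ lasts $dN_k$ rounds.

---

**Algorithm 2** Forecasting algorithm for stochastic bandit linear optimization

1. Set $\theta_0=0$. **For** $k=0,1,\dots$, do Steps 2–4, stopping after round $T$.
2. Let $b_0=\mathcal O(\theta_k)$ and $w_k(a)=1+\theta_k^\top(a-b_0)/\varepsilon_k$. Apply Lemma 1 to $w_k$, with $W=(7dT)^2$, to get $b_i$ and $v_i$.
3. For each $i\in[d]$, play $b_i$ for $n_i=\lceil N_k/w_k(b_i)\rceil$ rounds and record the average loss $\bar y_i$. Then play $b_0$ for $N_k-n_i$ rounds.
4. Set $\theta_{k+1}=\sum_{i=1}^d\bar y_iv_i$.

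---

### B.2 Oracle Complexity Analysis

Let $K$ be the index of the last phase, which is deterministic. Since $N_k\ge4^k$, we have $K\le\log_2(2T)$ and $1/\varepsilon_k\le T$ for $k\le K$.

The value of $W$ is valid by induction. We have $w_0\equiv1$. If $w_k\le W$ on $\mathcal A$ and $k<K$, then (2) gives $|\theta_{k+1}^\top a|\le3d\sqrt W$ on $\mathcal A$, so $w_{k+1}\le1+6dT\sqrt W\le W$.

Each phase applies Lemma 1 once. Hence the algorithm makes $O(d^2\log^3(dT))$ oracle calls and runs in $\mathrm{poly}(d,T)$ time.

## C Regret Analysis of Algorithm 2

Let $\Delta(a)=\ell^{*\top}a-\min_{a'\in\mathcal A}\ell^{*\top}a'$. We compare true and estimated gaps by induction on phases, in the manner of [3]. By Hoeffding's inequality, with probability at least $1-2dKe^{-\beta}$,

$$
|\bar y_i-\ell^{*\top}b_i|\le\sqrt{2\beta/n_i}\qquad\text{for all }i\in[d]\text{ in all phases }k<K.\tag{8}
$$

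**Lemma 5.** *Under (8), all $k\le K$ and $a\in\mathcal A$ satisfy*

$$
|(\theta_k-\ell^*)^\top a|\le\tfrac14(\varepsilon_k+\Delta(a)),\tag{9}
$$

$$
\tfrac12(\varepsilon_k+\Delta(a))\le\varepsilon_kw_k(a)\le\tfrac32(\varepsilon_k+\Delta(a)).\tag{10}
$$

*Proof.* If (9) holds for $k$, the minima of $\theta_k^\top a$ and $\ell^{*\top}a$ over $\mathcal A$ differ by at most $\varepsilon_k/4$. Hence $|\theta_k^\top(a-b_0)-\Delta(a)|\le\varepsilon_k/2+\Delta(a)/4$, which gives (10) for $k$.

Inequality (9) holds for $k=0$ because $\varepsilon_0=4$. If it holds for some $k<K$, then (8), (2) and (10) give

$$
|(\theta_{k+1}-\ell^*)^\top a|\le\sum_{i=1}^d\sqrt{\frac{2\beta w_k(b_i)}{N_k}}\,|v_i^\top a|\le\frac{\varepsilon_k\sqrt{w_k(a)}}{12}\le\frac{\varepsilon_kw_k(a)}{12}\le\frac{\varepsilon_k+\Delta(a)}8.
$$

This implies (9) for $k+1$. ∎

*Proof of Theorem 2.* Only the regret bound remains. Assume (8). By (10), $\Delta(a)\le2\varepsilon_kw_k(a)$. In phase $k$ we thus have $\Delta(b_0)\le2\varepsilon_k$ and, using $\Delta\le2$ for the rounding, $n_i\Delta(b_i)\le2\varepsilon_kN_k+2$. The phase contributes at most $d(4\varepsilon_kN_k+2)=O(d^3\beta/\varepsilon_k)$ to $\sum_t\Delta(a_t)$, so this sum is $O(d^3\beta/\varepsilon_K)$.

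If $K\ge1$, then $dN_{K-1}\le T$ gives $1/\varepsilon_K=O(\sqrt{T/(d^3\beta)})$. If $K=0$, then $T\le dN_0=O(d^3\beta)$, and the sum is at most $2T$. In both cases, $\sum_t\Delta(a_t)=O(\sqrt{d^3T\beta})$.

Finally, put $\xi_t=\ell_t-\ell^*$. Every $a^*\in\mathcal A$ satisfies

$$
R_T(a^*)\le\sum_t\Delta(a_t)+\sum_t\xi_t^\top a_t+\Bigl\|\sum_t\xi_t\Bigr\|_2.
$$

The middle sum and each coordinate of $\sum_t\xi_t$ are martingales with increments bounded by $2$. By Azuma's inequality, the last two terms total at most $(1+\sqrt d)\sqrt{8T\beta}$, except with probability $(2d+1)e^{-\beta}$. The overall failure probability is at most $(2dK+2d+1)e^{-\beta}\le\delta$. ∎
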